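# A FINITE CONTEXT REVERSES THE FEEDBACK THRESHOLD IN MULTI-TURN INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the closed-loop model of Anonymous (2027), a language model infers a fixed intent from user messages and from its own responses, which it counts with weight $\lambda$. With unlimited memory, large weights cause permanent errors. We ask what happens when the context holds only about $n$ turns. Every interpretation is then eventually abandoned, and what matters is which one occupies most of the time. We show that the danger moves from large weights to small ones. With two intents, every $\lambda\ge1$ makes the long-run error exponentially small in $n$, whatever the response distribution. For every $0<\lambda<1$ and every user, some response distribution makes the model wrong almost always. The weight $\lambda=2$ is minimax among positive weights, and for symmetric users it strictly beats deleting the responses. For any number of intents, with long responses and eviction by halves, we determine the exponential frequency of every intent. The worst-case exponent solves a path problem that involves only the user. This gives an exact threshold $\lambda^\star\ge1$: a positive weight is safe if and only if it is at least $\lambda^\star$.

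## 1 INTRODUCTION

Language models lose accuracy when a task is disclosed over several turns (Laban et al., 2026), in part because they condition on their own earlier answers (Huang et al., 2026). Anonymous (2027) explains this through a **closed loop**. The model responds according to its current estimate of the user's intent, and later scores that response as evidence with weight $\lambda$. Weak feedback allows recovery. Strong feedback locks in a wrong estimate forever with positive probability.

Permanent lock-in requires a memory that grows without bound. A long conversation instead outgrows its context, and old turns are evicted. Experiments indicate that the memory policy changes how such loops behave (Kaplanski, 2026; Wan et al., 2026). In the closed-loop model, eviction makes wrong estimates temporary, but it does the same to correct ones. The existing theory does not say which effect prevails.

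We therefore ask: *if a model both reuses and forgets its own words, which weights keep it correct most of the time?* Our contributions are:

- **Two intents (Sec. 3).** We compute the worst-case exponent over all response distributions. The positive weights that are always safe are exactly $\lambda\ge1$.
- **Many intents (Sec. 4).** For long responses and eviction by halves, we find the exponential frequency of each intent, with no genericity assumption.
- **The reversed threshold (Sec. 5).** In that setting the safe positive weights form a half-line $[\lambda^\star,\infty)$, and we give $\lambda^\star$ explicitly.
- **Consequences for mitigation (Sec. 6).** Discounting responses can be much worse than either keeping or deleting them. Counting them twice can beat deleting them.

The closest mathematical work is Pinsky (2017), on scalar random walks driven by a window of their own past. His results identify the dominant regime by comparing escape costs. They cover two regimes when switching is immediate, and more regimes when a waiting period is imposed. Our scores are vector-valued, switching is immediate, and we resolve the comparison uniformly over the feedback law. Appx. A discusses further connections.

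## 2 CLOSED-LOOP INTENT INFERENCE WITH A FINITE CONTEXT

**Intents and exchanges.** The true intent $z^\star$ lies in a set $\mathcal Z$ of size $K\ge2$. Under intent $z$, user shards have law $p_z$ and model responses have law $p_{\rm A}(\cdot\mid z)$. The prior is uniform and the opening message is uninformative, so the first estimate $\hat z_0$ is uniform. Given the past, exchange $t\ge1$ consists of a response and a fresh shard:
$$X_t=(A_t,U_t)\sim Q_{\hat z_{t-1}},\qquad Q_y:=p_{\rm A}(\cdot\mid y)\otimes p_{z^\star}.$$
We also write $Q_y$ for the law of an i.i.d. sequence of such exchanges.

**Scores and eviction.** Fix $\lambda>0$. For a set of turns $I$, let
$$S_I(z):=\sum_{t\in I}g_z(X_t),\qquad g_z(a,u):=\log p_{\rm A}(a\mid z)+\frac1\lambda\log\frac{p_z(u)}{p_{z^\star}(u)}.$$
Up to a factor $\lambda$ and a term independent of $z$, this is the score of Anonymous (2027, Eq. 2) restricted to $I$.

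Fix integers $1\le b\le n$. Whenever the context reaches $n+b$ exchanges, the oldest $b$ are dropped. Thus
$$\hat z_t\in\arg\max_z S_{I_t}(z),\qquad I_t:=\big(\,b\lfloor (t-n)^+/b\rfloor,\ t\,\big],$$
with ties broken uniformly by independent randomness. The case $b=1$ is a **sliding window**, and $b=n$ is **eviction by halves**. Until the first eviction, the process is the original closed loop.

**Assumption 2.1.** The alphabets are finite and all laws have full support. The response laws are pairwise distinct, and $p_z\ne p_{z^\star}$ for $z\neq z^\star$.

**Research objective.** At eviction times, the context and the estimate form a finite, irreducible, aperiodic Markov chain. The long-run frequency of turns with $\hat z_t=z$ is therefore almost surely a constant $\mu_n(z)>0$. We study the **reliability exponent**
$$\mathcal E:=\lim_{n\to\infty}\frac1n\log\frac{\mu_n(z^\star)}{1-\mu_n(z^\star)}.$$
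If $\mathcal E>0$, the model is correct on all but an exponentially small fraction of turns. If $\mathcal E<0$, it is wrong on all but an exponentially small fraction. A weight is **safe** for a class of response laws if $\mathcal E>0$ for every law in the class.

**Long responses.** Some results concern responses made of $L$ independent tokens, so that $p_{\rm A}(\cdot\mid z)=q_z^{\otimes L}$. For $y\ne z$, the function $\phi_{yz}(s):=\log\sum_a q_y(a)^{1-s}q_z(a)^s$ has a unique minimizer $s_{yz}\in(0,1)$. The symmetric quantity $C(y,z):=-\phi_{yz}(s_{yz})>0$ is the Chernoff information.

"Large $L$" means $L\ge L_0$, where $L_0$ depends on $q$, $\lambda$ and the shard laws, but not on $n$. For large $L$ the lock-in condition of Anonymous (2027, Thm. 5.1) holds, so with unlimited memory the error would not vanish.

## 3 THE ROLE OF MODEL-GENERATED HISTORY WITH TWO INTENTS

**Escape barriers.** For $y\ne z$, define
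$$\chi_{yz}(s):=\log\sum_a p_{\rm A}(a\mid y)^{1-s}p_{\rm A}(a\mid z)^s,\qquad \psi_{yz}(r):=\log\sum_u p_{z^\star}(u)\Big(\frac{p_z(u)}{p_y(u)}\Big)^r,$$
and the **barrier**
$$V(y,z):=-\min_{s\ge0}\big[\chi_{yz}(s)+\psi_{yz}(s/\lambda)\big].\tag{1}$$
The bracket is the cumulant generating function of $g_z-g_y$ under $Q_y$. This variable takes a positive value, so the minimum is attained. Chernoff's bound and Cramér's theorem (Dembo and Zeitouni, 1998, Thm. 2.2.3) give
$$Q_y\big(S_I(z)\ge S_I(y)\big)\le e^{-|I|V(y,z)},\qquad Q_y\big(S_I(z)>S_I(y)\big)=e^{-|I|V(y,z)-o(|I|)}.\tag{2}$$

Each barrier can be arbitrarily large, but the difference between opposite barriers is controlled by the user alone. Put
$$\Psi_{yz}(s):=\psi_{yz}\big((s-1)/\lambda\big)-\psi_{yz}(s/\lambda).$$

**Lemma 3.1** (Barrier asymmetry)**.** *We have*
$$V(z,y)=-\min_{s\le1}\big[\chi_{yz}(s)+\psi_{yz}((s-1)/\lambda)\big].\tag{3}$$
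*Let $s_1$ and $s_0$ be the minimizers in (1) and (3), respectively. If $s_1\le1$, then $V(y,z)-V(z,y)\le\Psi_{yz}(s_1)$. If $s_0\ge0$, then*
$$V(y,z)-V(z,y)\ \ge\ \Psi_{yz}(s_0)\ \ge\ -\psi_{yz}(1/\lambda).$$
*The last inequality is strict if $s_0<1$ and $p_y\ne p_z$.*

**Two intents.** Let $\mathcal Z=\{z^\star,z'\}$, and write $V_+:=V(z^\star,z')$ and $V_-:=V(z',z^\star)$. We always have $V_+>0$. We have $V_->0$ exactly in the lock-in regime $\lambda\alpha>\kappa$, where $\alpha:=\mathrm{KL}(p_{\rm A}(\cdot\mid z')\,\|\,p_{\rm A}(\cdot\mid z^\star))$ and $\kappa:=\mathrm{KL}(p_{z^\star}\|p_{z'})$.

**Proposition 3.2.** *For $K=2$ and any batch sizes $1\le b=b_n\le n$, we have $\mathcal E=V_+-V_-$.*

For $b=1$ and $V_->0$, Pinsky (2017, Thm. 2) already shows that the regime with the higher barrier dominates. Prop. 3.2 is the quantitative form that we need as a tool.

**Theorem 3.3** (Full weight is safe and discounting is not)**.** *Let $K=2$, with any batch sizes. For every pair of shard laws and every $\lambda>0$,*
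$$\inf_{p_{\rm A}}\mathcal E=-\log\sum_u p_{z^\star}(u)^{1-1/\lambda}\,p_{z'}(u)^{1/\lambda}.\tag{4}$$
*If $\lambda\ge1$, then $\mathcal E>0$ for every response law. If $0<\lambda<1$, then $\mathcal E<0$ for some response law.*

Appx. C proves these three results. For $\lambda>1$, the value in (4) is $1/\lambda$ times the Rényi divergence of order $1-1/\lambda$. For a fixed response law, failure can occur only when $\kappa/\alpha<\lambda<1$. A discount small enough to prevent lock-in therefore still works, but an insufficient one can make the wrong intent dominant.

**Why small weights fail.** For intuition, approximate $\psi_{z^\star z'}(r)$ by $-\kappa r+vr^2/2$, where $v$ is the variance of the user's log-likelihood ratio. Then
$$\Psi_{z^\star z'}(s)\approx\frac\kappa\lambda-\frac{(2s-1)v}{2\lambda^2}.$$
The mean of the user evidence favors the truth. Its fluctuations lower both barriers, and when $s>1/2$ they lower the barrier protecting the truth by more. Decreasing $\lambda$ amplifies the second effect faster than the first.

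## 4 LONG-RUN SELECTION AMONG MANY INTENTS

With more intents, the estimate can pass through several interpretations within one context, and the monotone coupling behind Prop. 3.2 is unavailable. We instead count transitions across cuts.

A **cut** is a nonempty proper subset $B\subset\mathcal Z$. Let $C_B:=\min_{y\in B,\,z\notin B}C(y,z)$, and let $\mathcal M(B)$ be the set of pairs $(y,z)\in B\times B^c$ attaining this minimum.

**Theorem 4.1** (Frequency of each intent)**.** *Let $b=n$ and $p_{\rm A}(\cdot\mid z)=q_z^{\otimes L}$ with $L$ large. Then $m(z):=-\lim_n\frac1n\log\mu_n(z)$ exists for every $z$. It is the unique real vector with $\min m=0$ such that, for every cut $B$,*
$$\min_{(y,z)\in\mathcal M(B)}\big[m(y)+V(y,z)\big]=\min_{(y,z)\in\mathcal M(B)}\big[m(z)+V(z,y)\big].\tag{5}$$
*In particular, $\mathcal E=\min_{z\ne z^\star}m(z)-m(z^\star)$.*

Appx. D contains the proof. If the Chernoff informations have a unique minimum spanning tree, then $m(z)-m(y)=V(y,z)-V(z,y)$ along each of its edges.

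The proof uses the self-consistent reference model of Anonymous (2027), in which all responses come from one intent. However often the estimate changes, the law of the responses in a context is at most $e^{O(n)}$ times their reference law, with a constant independent of $L$. This makes complicated transitions negligible, and the remaining ones can be computed exactly.

## 5 THE REVERSED FEEDBACK THRESHOLD

Define
$$\Gamma(\lambda):=-\max_{z^\star=z_0,z_1,\dots,z_k}\ \sum_{i=1}^k\log\sum_u p_{z^\star}(u)\Big(\frac{p_{z_i}(u)}{p_{z_{i-1}}(u)}\Big)^{1/\lambda},\tag{6}$$
where the maximum runs over paths of distinct intents with $k\ge1$. Only the shard laws appear in (6). For $K=2$ it reduces to (4).

**Theorem 5.1** (Exact threshold)**.** *Let $K\ge2$ and $b=n$, and fix the shard laws and $\lambda>0$.*

1. *For all token laws $q$, we have $\mathcal E>\Gamma(\lambda)$ for large $L$.*
2. *For every $\delta>0$, there are token laws $q$ with $\mathcal E<\Gamma(\lambda)+\delta$ for large $L$.*
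3. *The function $\Gamma$ has a unique zero $\lambda^\star$, which lies in $[1,\infty)$. It is negative on $(0,\lambda^\star)$ and positive on $(\lambda^\star,\infty)$.*

*Hence a positive weight is safe for long responses if and only if $\lambda\ge\lambda^\star$.*

**Corollary 5.2** (Size of the threshold)**.** *We have $\lambda^\star=1$ if and only if all wrong intents have the same shard law. Already for $K=3$, the threshold is unbounded as the shard laws vary.*

Both are proved in Appx. E. The weight $\lambda=1$ is Bayes-correct in the reference model (Anonymous, 2027, Prop. 3.1). By Cor. 5.2, it is too *small* to be safe as soon as the shards distinguish two wrong intents.

**Example.** Suppose a shard names the true intent with probability $p>1/K$, and each other intent with probability $p'=(1-p)/(K-1)$. Put $\theta=(p/p')^{1/\lambda}$. Each step between wrong intents adds a positive term to the sum in (6), so the maximizing path visits every intent:
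$$e^{-\Gamma(\lambda)}=\big[1+p(\theta^{-1}-1)+p'(\theta-1)\big]\big[1+p'(\theta+\theta^{-1}-2)\big]^{K-2}.$$
The user simulated by Anonymous (2027), with $K=5$ and $p=0.55$, has $\lambda^\star\approx2.2$.

## 6 IMPLICATIONS FOR MITIGATION

The results of this section are proved in Appx. F. For $K=2$, call the user **symmetric** if some permutation of the shard alphabet exchanges $p_{z^\star}$ and $p_{z'}$.

**Discounting.** A more reliable user need not shrink the range of harmful weights.

**Corollary 6.1.** *For a symmetric user and large $L$, we have $\mathcal E<0$ if $\lambda<2s_{z^\star z'}-1$, and $\mathcal E>0$ if $\lambda>2s_{z^\star z'}-1$.*

For example, let tokens be Bernoulli$(0.01)$ under the truth and Bernoulli$(1/2)$ otherwise. Then $s_{z^\star z'}\approx0.62$. At $\lambda=0.2$, sufficiently long responses make the model wrong almost always, even if 99% of the shards name the true intent.

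**Pruning.** Setting $\lambda=0$ remains safe, but it discards information. The retained responses were shaped by shards that have since been evicted.

**Corollary 6.2** (Counting responses twice)**.** *For $K=2$, the quantity $\min_{z^\star}\inf_{p_{\rm A}}\mathcal E$ is uniquely maximized over $\lambda>0$ at $\lambda=2$. For a symmetric user and every response law, $\lambda=2$ has a strictly larger exponent than pruning with the same $n$ and $b$.*

**Choosing the window.** Eviction also removes the error floor at finite horizons, if the window is short enough.

**Corollary 6.3.** *Let $K=2$, $\lambda\ge1$ and $\lambda\alpha>\kappa$. For $0<\delta<1$ and $n=\lfloor(1-\delta)(\log T)/V_-\rfloor$,*
$$\mathbb P(\hat z_T\ne z^\star)\le T^{-(1-\delta)\mathcal E/V_-+o(1)}.$$

**Repeating a fixed recap.** The threshold disappears when the user evidence does not fluctuate.

**Corollary 6.4.** *In the setting of Thm. 4.1, suppose every user turn is the same message $u$. Then, for every $\lambda>0$ and large $L$,*
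$$\mu_n(z)=\Big(\frac{p_z(u)}{\max_w p_w(u)}\Big)^{n/\lambda}e^{o(n)}.$$

The conversation thus spends almost all its time on the intents that single-turn inference from $u$ would select.

## 7 CONCLUSION

With a finite context, long-run reliability depends on how hard the truth is to leave compared with the errors. Response evidence raises opposite barriers by comparable amounts, and user evidence settles the difference. In the settings studied here, it does so correctly for every response law exactly when the responses carry weight at least $\lambda^\star$.

## A RELATED WORK

**Self-confirming inference.** The closed loop, its weight $\lambda$ and the reference model are due to Anonymous (2027). Related failures under unlimited memory arise from confirmatory bias (Rabin and Schrag, 1999) and misspecified learning (Esponda and Pouzo, 2016). In iterated learning, Kirby et al. (2007) obtain stationary laws that are powers of a prior. Cor. 6.4 has the same form.

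**Selection among metastable states.** Comparing exponential escape costs is the method of Freidlin and Wentzell (1984). Young (1993) applies it to learning with finite memory, and Pinsky (2017) to windowed random walks. Equations such as (5) are the order balance equations of Connors and Kumar (1989). Our contribution is to prove that the closed loop satisfies them with explicit pairwise costs, and to find their worst case over the response law.

**Testing with limited memory.** Optimal finite-state tests are reluctant to leave confident states (Hellman and Cover, 1970), and Wilson (2014) relates this to confirmation bias. Those works design the memory rule. Here the rule is fixed, the designer chooses only a weight, and the guarantee must hold for every response law.

## B DISCUSSION

**Scope.** For two intents, our results cover all response laws and all batch sizes. For $K\ge3$, they require eviction by halves and long responses of independent tokens, and $L_0$ is not uniform in $q$. We have not determined the threshold for short responses or sliding windows when $K\ge3$.

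**Time scales.** The frequencies $\mu_n$ take the horizon to infinity first. Escapes take time exponential in $n$, so a large window can show lock-in at every practical horizon. Context size is counted in exchanges, so Cor. 6.2 does not credit pruning for the tokens it saves. All results concern the formal model and have not been tested on deployed systems.

## C PROOFS FOR SECTION 3

### C.1 Proof of Lemma 3.1

Since $\chi_{zy}(s)=\chi_{yz}(1-s)$ and $\psi_{zy}(r)=\psi_{yz}(-r)$, replacing $s$ by $1-s$ in the definition of $V(z,y)$ gives (3). Evaluating the objective of (3) at $s_1$ gives the upper bound. Evaluating the objective of (1) at $s_0$ gives the first lower bound.

The function $\psi_{yz}$ is convex, and strictly so if $p_y\ne p_z$. Hence $\Psi_{yz}$ is nonincreasing, and strictly decreasing if $p_y\neq p_z$. Finally, $\Psi_{yz}(1)=-\psi_{yz}(1/\lambda)$. □

From now on, let $\xi:=\lambda^{-1}\max_{y,z,u}|\log(p_y(u)/p_z(u))|$.

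**Lemma C.1** (Long responses)**.** *As $L\to\infty$, both $s_0$ and $s_1$ tend to $s_{yz}$, and $V(y,z)-V(z,y)\to\Psi_{yz}(s_{yz})$. For large $L$,*
$$|V(y,z)-L\,C(y,z)|\le\xi.\tag{7}$$
*If $q_y=\mathrm{Bernoulli}(\beta)$ and $q_z=\mathrm{Bernoulli}(1/2)$, then $s_{yz}\to1$ as $\beta\to0$.*

*Proof.* The derivatives of both objectives are within $\xi$ of $L\phi_{yz}'(s)$. Since $\phi'_{yz}$ is strictly increasing and vanishes at $s_{yz}$, the minimizers converge to $s_{yz}$. They eventually lie in $(0,1)$, so Lemma 3.1 gives the limit of the difference. The bound $|\psi_{yz}(s/\lambda)|\le\xi$ on $[0,1]$ gives (7).

In the Bernoulli case, $\phi_{yz}(s)\to-s\log2$ for each $s\in[0,1)$. For $0\le s<s'<1$ we therefore eventually have $\phi_{yz}(s')<\phi_{yz}(s)$, and convexity gives $s_{yz}>s$. □

### C.2 Proof of Proposition 3.2

**Step 1: Coupling.** Let $d:=g_{z^\star}-g_{z'}$. Its response term is a log-likelihood ratio, so it is stochastically larger under $Q_{z^\star}$ than under $Q_{z'}$. Its user term is independent of the response and has the same law under both.

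Applying the two quantile functions to i.i.d. uniform variables $\omega_t$ gives variables $d_t^-\le d_t^+$, both nondecreasing in $\omega_t$. We realize the margin increment at turn $t$ as $d_t^+$ if $\hat z_{t-1}=z^\star$, and as $d_t^-$ otherwise.

**Step 2: Resets and slips.** Let $\ell:=b\lceil2n/b\rceil\le3n$. Divide time into cells $(c,c+\ell]$, where $c$ is a multiple of $\ell$. Call a cell a *reset* if:

- all nonempty suffix sums of $d^-$ on $(c,c+n]$ are positive, and
- all nonempty prefix sums of $d^+$ on $(c+n,c+2n]$ are positive.

A sequence with positive sum has a cyclic shift whose prefix sums are all positive: start after the last minimum of the partial sums. The same holds for suffix sums by reversal. By (2) and the law of large numbers, a cell is a reset with probability
$$f\ge n^{-2}\,\mathbb P\Big(\sum_{t\le n}d_t^->0\Big)\,\mathbb P\Big(\sum_{t\le n}d_t^+>0\Big)=e^{-nV_--o(n)}.$$

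Call $t$ a *slip* if $d^+$ has nonpositive sum on some interval of length at least $n$ ending at $t$. By (2), this has probability at most $f':=e^{-nV_+}/(1-e^{-V_+})$.

Suppose the cell starting at $c$ is a reset, and let $t$ be the first turn at or after $c+n$ with a wrong estimate. We claim that $t$ is a slip. We have $I_t\subset(c,t]$. The part of $I_t$ in $(c,c+n]$ is a suffix, so it contributes positively unless it is empty. On the rest of $I_t$, the increments equal $d^+$. If $t\le c+2n$, that rest is a prefix of $(c+n,c+2n]$, and the total margin is positive, a contradiction. So the rest has length at least $n$ and nonpositive sum, as claimed.

**Step 3: Upper bound.** If $\hat z_T=z'$, apply Step 2 to the last reset contained in $(0,T]$. Either there is no such reset, or some $t\le T$ is a slip and no cell contained in $(t,T]$ is a reset. For fixed $t$, these last two events are independent. The number of cells in $(t,T]$ takes each value for at most $2\ell$ choices of $t$. Summing a geometric series gives
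$$\mathbb P(\hat z_T=z')\le(1-f)^{\lfloor T/\ell\rfloor}+2\ell f'/f.\tag{8}$$
Hence $\mu_n(z')\le e^{-n(V_+-V_-)^++o(n)}$.

**Step 4: Lower bound.** Let $N:=\lfloor1/(4\ell f')\rfloor$, which is at least 1 for large $n$, and let $T\ge2N\ell$. By Step 2, $\hat z_T=z^\star$ if one of the last $N$ complete cells is a reset and none of the last $2N\ell$ turns is a slip. Both events are increasing in $\omega$. Increasing events of independent variables are positively correlated (Harris, 1960), so
$$\mu_n(z^\star)\ge\tfrac12\big(1-(1-f)^N\big)\ge e^{-n(V_--V_+)^+-o(n)}.$$

**Step 5: Conclusion.** If $V_->0$, Steps 2–4 also apply with the intents exchanged and $d$ negated. The resulting bounds match and give $\mathcal E=V_+-V_-$.

If $V_-=0$, note that a fraction $1/b$ of the contexts have length $n$, and that the margin never exceeds the sum of $d^+$ over the context. By (2), $\mu_n(z')\ge e^{-nV_+-o(n)}$, which matches Step 3. □

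### C.3 Proof of Theorem 3.3

Write $\psi,\chi,\Psi$ for the functions of the pair $(z^\star,z')$. Both $\psi$ and $\chi$ are strictly convex and vanish at 0 and 1. The objective in (3) is therefore positive for $s<0$ and zero at $s=1$, so $s_0\ge0$. Lemma 3.1 and Prop. 3.2 give $\mathcal E\ge-\psi(1/\lambda)$, which is the right side of (4).

For the Bernoulli tokens of Lemma C.1, letting $L\to\infty$ and then $\beta\to0$ gives $\mathcal E\to\Psi(1)=-\psi(1/\lambda)$. This proves (4). The value is positive for $\lambda>1$ and negative for $\lambda<1$.

We also have, for every response law,
$$\psi'(1/\lambda)\ge0\quad\Longrightarrow\quad\mathcal E>-\psi(1/\lambda).\tag{9}$$
If $s_0<1$, this is part of Lemma 3.1. If $s_0=1$, then $V_-=0$. The objective in (1) has derivative $\chi'(1)+\psi'(1/\lambda)/\lambda>0$ at $s=1$, so $V_+>-\psi(1/\lambda)$.

Since $\psi'(1)>0$, (9) gives $\mathcal E>0$ at $\lambda=1$. □

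## D PROOFS FOR SECTION 4

Here $b=n$, and *block $k$* is the interval $((k-1)n,kn]$. We use the two-sided stationary process, and write $\nu(y):=\mathbb P(\hat z_0=y)$ for the law of the estimate just after an eviction. Let $R_I(z):=\sum_{t\in I}\log p_{\rm A}(A_t\mid z)$. The differences $S_I(z)-S_I(y)$ and $R_I(z)-R_I(y)$ agree to within $\xi|I|$.

### D.1 Three preliminary lemmas

The first lemma uses the telescoping argument familiar from follow-the-leader analyses (Kalai and Vempala, 2005).

**Lemma D.1** (Domination)**.** *Every event $H$ determined by the exchanges in two consecutive blocks satisfies $\mathbb P(H)\le e^{4n\xi}\sum_wQ_w(H)$.*

*Proof.* Take blocks 1 and 2. Condition on the past up to time 0 and on all tie-breaking variables. The estimates are then functions of the exchanges $x=(x_1,\dots,x_{2n})$, which have probability $\prod_tQ_{\hat z_{t-1}}(x_t)$. Let $S^k$ be the score vector of block $k$.

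If $y$ maximizes a vector $v$, then $g_y\le\max(v+g)-\max v$. Summing this inequality over each block gives
$$\sum_{t=1}^{n}g_{\hat z_{t-1}}(x_t)\le\max(S^0+S^1)-\max S^0\le\max S^1,$$
$$\sum_{t=n+1}^{2n}g_{\hat z_{t-1}}(x_t)\le\max(S^1+S^2)-\max S^1.$$
The total is at most $\max_w\sum_{t=1}^{2n}g_w(x_t)$. Using $|g_z(a,u)-\log p_{\rm A}(a\mid z)|\le\xi$ on both sides gives $\prod_tQ_{\hat z_{t-1}}(x_t)\le e^{4n\xi}\max_w\prod_tQ_w(x_t)$. □

Let $q_{yz}:=e^{C(y,z)}q_y^{1-s_{yz}}q_z^{s_{yz}}$, which is a probability law. The next lemma is an analogue of the fact that Euclidean minimum spanning trees lie in the Gabriel graph (Matula and Sokal, 1980). Its strict inequality is the reason no genericity is needed.

**Lemma D.2** (No triple ties)**.** *If $(y,z)\in\mathcal M(B)$ and $w\notin\{y,z\}$, then $\mathbb E_{q_{yz}}\log(q_w/q_y)<0$.*

*Proof.* For every law $\rho$ and every $v\ne z$,
$$(1-s_{vz})\,\mathrm{KL}(\rho\|q_v)+s_{vz}\,\mathrm{KL}(\rho\|q_z)=\mathrm{KL}(\rho\|q_{vz})+C(v,z).\tag{10}$$
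Take $\rho=q_{yz}$. The equation $\phi_{yz}'(s_{yz})=0$ and (10) with $v=y$ give $\mathrm{KL}(\rho\|q_y)=\mathrm{KL}(\rho\|q_z)=C_B$. It thus suffices to show that $\mathrm{KL}(\rho\|q_w)>C_B$. This claim is symmetric in the two sides of the cut, so assume $w\in B$.

Suppose $\mathrm{KL}(\rho\|q_w)\le C_B$. Since $C(w,z)\ge C_B$, (10) with $v=w$ forces $C(w,z)=C_B$ and $q_{wz}=\rho$.

Put $h:=\log(\rho/q_z)-C_B$. For $v\in\{y,w\}$, the equality $q_{vz}=\rho$ rearranges to
$$q_v=\rho\,e^{-C_B+\alpha_vh},\qquad\alpha_v:=\frac{s_{vz}}{1-s_{vz}}>0.$$
Summing over tokens gives $\mathbb E_\rho e^{\alpha_vh}=e^{C_B}>1$, so $h\not\equiv0$. As $\mathbb E_\rho h=0$, the map $x\mapsto\mathbb E_\rho e^{xh}$ is strictly increasing on $[0,\infty)$. Hence $\alpha_y=\alpha_w$ and $q_y=q_w$, a contradiction. □

For a block $I$ and any real $x$, Markov's inequality gives
$$Q_y\big(R_I(z)-R_I(y)\ge xnL\big)\le e^{-nL(C(y,z)+s_{yz}x)}.\tag{11}$$
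For $\epsilon>0$, let $E_{yz}(I):=\{R_I(z)-R_I(y)\ge-\epsilon nL\}$.

**Lemma D.3** (A second deviation costs more)**.** *The following holds for all sufficiently small $\epsilon$, depending only on $q$. Let $(y,z)\in\mathcal M(B)$ and $w\ne y$. Let $I$ be a block and $J$ an interval with $n\le|J|\le2n$. If $w\ne z$ or $|J\setminus I|\ge n$, then*
$$Q_y\big(E_{yz}(I)\cap\{S_J(w)\ge S_J(y)\}\big)\le e^{-nL(C_B+\epsilon)+2n\xi}.$$

*Proof.* Let $\varphi(s,r):=\log\mathbb E_{q_y}[(q_z/q_y)^s(q_w/q_y)^r]$, and take $s=s_{yz}$ and $r\in(0,1]$. On the event in question,
$$s\,[R_I(z)-R_I(y)]+r\,[R_J(w)-R_J(y)]\ge-\epsilon nL-2n\xi.$$
By Markov's inequality, its probability is at most $\exp(\epsilon nL+2n\xi+LD)$, where
$$D=-nC_B+|I\cap J|\,[\varphi(s,r)-\varphi(s,0)]+|J\setminus I|\,\varphi(0,r).$$
We have $\partial_r\varphi(0,0)=-\mathrm{KL}(q_y\|q_w)<0$. The derivative $\partial_r\varphi(s,0)$ is negative for $w\ne z$ by Lemma D.2, and zero for $w=z$.

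Under either hypothesis, at least $n$ turns therefore carry a negative derivative. Hence $D\le-n(C_B+\gamma r-\gamma'r^2)$, with $\gamma,\gamma'>0$ depending only on $q$. Fix $r\le\min\{1,\gamma/(2\gamma')\}$ and take $\epsilon\le\gamma r/4$. □

### D.2 Proof of Theorem 4.1

Fix $\epsilon$ as in Lemma D.3. Take it small enough that, for every cut, $3\epsilon\le C_B$ and every pair in $(B\times B^c)\setminus\mathcal M(B)$ has $C(y,z)\ge C_B+2\epsilon$. Put $\eta:=\epsilon\min_{y\ne z}s_{yz}$.

For a fixed cut $B$, call a quantity *negligible* if it is at most $e^{-nL(C_B+\eta)+cn}$ for a constant $c$ independent of $n$ and $L$. By Lemma D.1, a two-block event that is negligible under every $Q_w$ is negligible under $\mathbb P$.

**Step 1: Flux across a cut.** Call a block $I$ *$B$-clear* if $\max_BR_I-\max_{B^c}R_I>\epsilon nL$. Define *$B^c$-clear* symmetrically, and call all other blocks *unclear*.

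For $y,z$ on opposite sides of the cut, $\mathrm{KL}(q_y\|q_z)\ge C(y,z)>\epsilon$. Under $Q_y$, a block is therefore clear on the side of $y$ with probability tending to one as $n\to\infty$. For large $n$, clear blocks thus exist, and they occur infinitely often in the past of the stationary process.

Label each block by the side of the latest clear block up to and including it. Let $F(B)$ be the probability that block 0 has label $B$ and block 1 has label $B^c$. Stationarity gives
$$F(B)=F(B^c).\tag{12}$$

**Step 2: Discarding complicated transitions.** Let $H$ be the event that block 0 is $B$-clear and block 1 is not. Let $G\subset H$ be the event that, in addition, block 1 or block 2 is $B^c$-clear. A change of label passes through zero, one, or at least two unclear blocks. By stationarity,
$$F(B)\le\mathbb P(G)+\mathbb P(\text{blocks 0 and 1 are both unclear}).$$
Under any $Q_w$, (11) bounds the probability of an unclear block by $Ke^{-nL(C_B-\epsilon)}$. Since $2(C_B-\epsilon)\ge C_B+\epsilon$, the last term is negligible.

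For $(y,z)\in\mathcal M(B)$, let $H_{yz}$ be the event that $E_{yz}(\text{block }1)$ holds and $y$ is the unique maximizer of $S_{I_j}$ for all $0\le j<n$. We claim that $H\setminus\bigcup_{\mathcal M(B)}H_{yz}$ is negligible. It is determined by blocks 0 and 1, so we check each reference law.

- Under $Q_w$ with $w\notin B$, block 0 is $B$-clear with negligible probability, by (11) with $x=\epsilon$.
- Under $Q_y$ with $y\in B$, the event $H$ implies $E_{yz}(\text{block }1)$ for some $z\notin B$. If $(y,z)\notin\mathcal M(B)$, this is negligible by (11). Otherwise $E_{yz}(\text{block }1)\setminus H_{yz}$ is negligible by Lemma D.3 and a union bound, because each $I_j$ contains block 0.

**Step 3: Upper bound on the flux.** Take $L\ge\xi/\epsilon$, so that the estimate at the end of a $B^c$-clear block lies in $B^c$. On $G\cap H_{yz}$, the first turn $\sigma>0$ with $\hat z_\sigma\ne y$ then lies in $[n,2n]$. Its context is contained in $(0,\sigma]$, and some $w\ne y$ has $S_{I_\sigma}(w)\ge S_{I_\sigma}(y)$.

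Given $\hat z_0=y$, the exchanges up to and including turn $\sigma$ can be coupled to agree with an i.i.d. $Q_y$ sequence. Therefore
$$\mathbb P(G\cap H_{yz})\le\nu(y)\sum_{t=n}^{2n}\sum_{w\ne y}Q_y\big(E_{yz}(\text{block }1)\cap\{S_{I_t}(w)\ge S_{I_t}(y)\}\big).$$
The terms with $w\ne z$ are negligible by Lemma D.3. Those with $w=z$ are at most $e^{-nV(y,z)}$ by (2). For a constant $c_1$ independent of $n$, $L$ and $B$, we obtain
$$F(B)\le(n+1)\sum_{(y,z)\in\mathcal M(B)}\nu(y)e^{-nV(y,z)}+e^{-nL(C_B+\eta)+c_1n}.\tag{13}$$

**Step 4: Lower bound on the flux.** Call a block *$v$-good* if it is clear on the side of $v$ and, for every $w\ne v$, all prefix sums of $g_v-g_w$ are positive and the total exceeds $n$. Under $Q_v$, the prefix condition fails with probability at most $\sum_{w\ne v}\sum_{j\ge1}e^{-jV(v,w)}$. By (7), this is at most $1/4$ for large $L$. For large $L$, the other conditions hold with probability tending to one as $n\to\infty$. Thus $Q_v(v\text{-good})\ge1/2$ for large $n$.

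Fix $(y,z)\in\mathcal M(B)$. Call a block $I$ *crossing* if:

- $0<S_I(z)-S_I(y)\le\sqrt n$;
- $S_I(w)<S_I(y)$ for all $w\notin\{y,z\}$;
- all prefix sums of $g_w-g_y$ are less than $n$, for all $w\ne y$.

Consider the tilted law $\tilde Q:=e^{s_1(g_z-g_y)+V(y,z)}Q_y$. For large $L$ the minimizer $s_1$ is interior, so $g_z-g_y$ has mean zero and positive variance under $\tilde Q$. The tokens under $\tilde Q$ are i.i.d., with a law that tends to $q_{yz}$ as $L\to\infty$ by Lemma C.1. By Lemma D.2, $g_w-g_y$ then has negative mean for every $w\notin\{y,z\}$ once $L$ is large.

The central limit theorem and Kolmogorov's maximal inequality show that $\tilde Q(\text{crossing})$ stays bounded away from zero as $n\to\infty$. Undoing the tilt gives $Q_y(\text{crossing})\ge e^{-nV(y,z)-o(n)}$.

Now suppose that $\hat z_0=y$ and that blocks 1, 2 and 3 are $y$-good, crossing and $z$-good, respectively. The estimate equals $y$ at turns $0,\dots,2n-1$, because the margin from block 1 exceeds every prefix sum in block 2. It equals $z$ at turns $2n,\dots,3n$, because block 1 has been evicted. Any such triple therefore has its probability under $Q_y$, $Q_y$ and $Q_z$, respectively. The label changes from $B$ to $B^c$ at block 2 or block 3, so
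$$2F(B)\ge\nu(y)\,e^{-nV(y,z)-o(n)}.\tag{14}$$

**Step 5: Balance.** Pass to a subsequence along which $m(z):=-\lim\frac1n\log\nu(z)\in[0,\infty]$ exists for all $z$. Then $\min m=0$. Let $h(B)$ be the left side of (5), so that $h(B^c)$ is its right side. Equations (12)–(14) give
$$h(B)\ge\min\{h(B^c),\ L(C_B+\eta)-c_1\}.\tag{15}$$
Take $L$ large enough that $L\eta>c_1+(2K+1)\xi$.

Suppose $m\le2(|B|-1)\xi$ on a cut $B$. By (7), $h(B)\le LC_B+(2|B|-1)\xi$, so (15) forces $h(B^c)\le h(B)$. By (7) again, some $z\notin B$ has $m(z)\le2|B|\xi$. Starting from a minimizer of $m$ and adding one intent at a time gives $m\le2K\xi$ everywhere.

Every cut now satisfies $h(B)<L(C_B+\eta)-c_1$. Applying (15) to $B$ and to $B^c$ proves (5).

**Step 6: Uniqueness.** Let $m$ and $m'$ solve (5), and suppose $m-m'$ is not constant. Let $B$ be the set on which $m-m'$ attains its maximum $\Delta$. The left side of (5) for $m$, minus that for $m'$, equals $\Delta$. The corresponding difference of right sides is less than $\Delta$, a contradiction. The normalization $\min m=0$ fixes the constant. All subsequential limits therefore agree.

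**Step 7: Turns between evictions.** We have $\mu_n(z)=\frac1n\sum_{j=0}^{n-1}\mathbb P(\hat z_j=z)\ge\nu(z)/n$.

If $\hat z_j\ne\hat z_0$, then no intent is the unique maximizer of both $S_{I_0}$ and $S_{I_j}$. Under each $Q_w$, this two-block event has probability at most $2Ke^{-n\min V}$, by (2). Lemma D.1 gives
$$\mu_n(z)\le\nu(z)+2K^2e^{-n(\min V-4\xi)}.$$
For large $L$, (7) gives $\min V-4\xi>2K\xi\ge m(z)$. Hence $\mu_n(z)$ and $\nu(z)$ have the same exponent. □

## E PROOFS FOR SECTION 5

### E.1 Proof of Theorem 5.1

**Step 1: Lower bound.** We grow a tree from $B=\{z^\star\}$. Given $B\neq\mathcal Z$, let $(y,z)$ attain the left side of (5). The right side is at most $m(z)+V(z,y)$. For large $L$ we have $s_0\in(0,1)$ by Lemma C.1, so Lemma 3.1 gives
$$m(z)-m(y)\ge V(y,z)-V(z,y)\ge-\psi_{yz}(1/\lambda).$$
The last inequality is strict when $y=z^\star$. Attach $z$ to $y$, add $z$ to $B$, and repeat.

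Each $z\ne z^\star$ is eventually joined to $z^\star$ by a path of distinct intents. Summing along that path gives $m(z)-m(z^\star)>\Gamma(\lambda)$. This proves part 1.

**Step 2: A matching response law.** Take a maximizing path $z_0,\dots,z_k$ in (6), and extend it to an ordering $z_0,\dots,z_{K-1}$ of $\mathcal Z$. Fix $0<\beta<1/2$. Let a token consist of $K-1$ independent bits. Under $z_i$, the first $i$ bits are Bernoulli$(1/2)$ and the others are Bernoulli$(\beta)$.

Let $\phi$ be the function of the one-bit pair in Lemma C.1, and let $s_\beta$ be its minimizer. For $i<j$ we have $\phi_{z_iz_j}=(j-i)\phi$. The cut $\{z_0,\dots,z_{i-1}\}$ therefore has the single closest pair $(z_{i-1},z_i)$. By (5) and Lemma C.1,
$$\mathcal E\le m(z_k)-m(z_0)=\sum_{i=1}^k\big[V(z_{i-1},z_i)-V(z_i,z_{i-1})\big]\ \xrightarrow[L\to\infty]{}\ \sum_{i=1}^k\Psi_{z_{i-1}z_i}(s_\beta).$$
As $\beta\to0$ we have $s_\beta\to1$, and the last sum tends to $\Gamma(\lambda)$. This proves part 2.

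**Step 3: The sign of $\Gamma$.** For each path, the function $r\mapsto\sum_i\psi_{z_{i-1}z_i}(r)$ is strictly convex, because its first term is. It vanishes at 0, where its derivative telescopes to $-\mathrm{KL}(p_{z^\star}\|p_{z_k})<0$.

The maximum $\Phi(r)$ over the finitely many paths is thus strictly convex, zero at 0, and negative for small $r>0$. Any one-step path shows that $\Phi(1)\ge0$. So $\Phi$ has a unique positive zero $r^\star\le1$, and it is negative on $(0,r^\star)$ and positive beyond. Since $\Gamma(\lambda)=-\Phi(1/\lambda)$, part 3 holds with $\lambda^\star=1/r^\star$. □

### E.2 Proof of Corollary 5.2

If all wrong intents share a shard law, steps between them contribute zero to (6), so $\Gamma(1)=0$.

Otherwise, choose wrong intents $y,z$ with $p_y\ne p_z$. Strict convexity gives $\psi_{yz}(1)+\psi_{zy}(1)=\psi_{yz}(1)+\psi_{yz}(-1)>0$. At $\lambda=1$, the first step of any path contributes zero. One of the paths $(z^\star,y,z)$ and $(z^\star,z,y)$ therefore has a positive sum. Hence $\Gamma(1)<0$ and $\lambda^\star>1$.

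Finally, take $K=3$, fix $\lambda$ and $p_y\ne p_{z^\star}$, and let $p_z\to p_{z^\star}$ with $p_z\neq p_{z^\star}$. The sum along $(z^\star,y,z)$ tends to $\psi_{z^\star y}(1/\lambda)+\psi_{z^\star y}(-1/\lambda)>0$. Eventually $\lambda^\star>\lambda$. □

## F PROOFS FOR SECTION 6

For $K=2$, write $\psi=\psi_{z^\star z'}$. A symmetric user has $\psi(r)=\psi(1-r)$, so $\psi$ is a strictly increasing function of $|r-1/2|$.

**Proof of Corollary 6.1.** Let $s=s_{z^\star z'}$. By Prop. 3.2 and Lemma C.1, $\mathcal E\to\psi((s-1)/\lambda)-\psi(s/\lambda)$ as $L\to\infty$. This limit has the sign of $(1-s)/\lambda+1/2-|s/\lambda-1/2|$, which is the sign of $\lambda-(2s-1)$. □

**Proof of Corollary 6.2.** By (4), the worst-case exponents under the two possible truths are $-\psi(1/\lambda)$ and $-\psi(1-1/\lambda)$. By strict convexity, their minimum is at most $-\psi(1/2)$, with equality only at $\lambda=2$.

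Under pruning, the estimate uses between $n$ and $n+b-1$ independent shards, and exactly $n$ on a fraction $1/b$ of the turns. By Cramér's theorem its exponent is $-\min_r\psi(r)$. For a symmetric user this equals $-\psi(1/2)$, and $\psi'(1/2)=0$. Then (9) gives $\mathcal E>-\psi(1/2)$ at $\lambda=2$. □

**Proof of Corollary 6.3.** For this $n$, we have $f\ge T^{-(1-\delta)-o(1)}$. The first term in (8) is at most $\exp(-T^{\delta-o(1)})$. The second is at most $e^{-n\mathcal E+o(n)}$, and $\mathcal E>0$ by Thm. 3.3. □

**Proof of Corollary 6.4.** The non-strict bounds of Lemma 3.1, Lemma C.1 and Appx. D use only that the shards are i.i.d., independent of the past and of the current response, and have score contributions bounded by $\xi$. They remain valid when the sampling law $p_{z^\star}$ in $Q_y$ and $\psi_{yz}$ is replaced by a point mass at $u$, with the state space restricted accordingly.

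Then $\psi_{yz}(r)=r\log(p_z(u)/p_y(u))$, so $\Psi_{yz}$ is constant. For large $L$, Lemma 3.1 gives
$$V(y,z)-V(z,y)=\lambda^{-1}\log\big(p_y(u)/p_z(u)\big).$$
The vector $m(z)=\lambda^{-1}\log(\max_wp_w(u)/p_z(u))$ has minimum zero and satisfies (5) term by term. Uniqueness in Thm. 4.1 completes the proof. □
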